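# A Halpern algorithm with iterates of bounded $p$-variation for split equality convex minimization and fixed point problems in $p$-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taiwo, Jolaoso and Mewomo gave a strong convergence theorem for a Halpern algorithm for the split equality convex minimization and fixed point problem. We strengthen its conclusion to a uniform inequality. We consider solvable problems with closed Bregman quasi-nonexpansive mappings in smooth, $p$-uniformly convex Banach spaces. Our Halpern algorithm needs no operator norms and stores one affine function per iteration. With anchor weights $1/(n+1)$, it satisfies $\sum_k\|z_{n_{k+1}}-z_{n_k}\|^p\le KR^p$ along every increasing sequence of indices. Here $R$ bounds the norms of the anchor, the starting point and one solution, and $K$ is independent of the mappings and the convex functions. In $\ell_p$, no deterministic method that evaluates the mappings and always converges to the nearest solution achieves a smaller exponent. No storage is needed when the mappings are proximal mappings. We also prove the inequality, with $p=2$, for the classical Halpern iteration of any nonexpansive Hilbert space mapping with a fixed point, started at the anchor and with the same weights.

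**Keywords** Split equality problem · Halpern iteration · Bregman quasi-nonexpansive mapping · $p$-variation · Metastability

**Mathematics Subject Classification** 47H10 · 47J25 · 47H25 · 65J15

## 1 Introduction

Let $E_1,E_2,E_3$ be real Banach spaces. The split feasibility problem of Censor and Elfving (1994) asks for a point of a closed convex set whose image under a bounded linear operator lies in a second such set. Byrne (2002) solved it by the CQ-algorithm, which Schöpfer et al. (2008) carried over to Banach spaces. Moudafi and Al-Shemas (2013) studied the split equality problem, in which two unknowns are linked by $Ax=By$. Zhao (2015) gave stepsizes for it that do not involve $\|A\|$ or $\|B\|$.

Taiwo et al. (2019) considered the problem
$$\text{find } x\in F(T_1)\cap\operatorname{Argmin}f,\quad y\in F(T_2)\cap\operatorname{Argmin}g\quad\text{such that } Ax=By. \tag{1.1}$$
Here $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded and linear, $f$ and $g$ are proper, convex and lower semicontinuous, and $F(T_i)$ is the fixed point set of a Bregman quasi-nonexpansive mapping $T_i:E_i\to E_i$. Let $\Omega$ be the solution set.

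For $z=(x,y)$, put $Lz=Ax-By$, $Tz=(T_1x,T_2y)$ and $G(z)=f(x)+g(y)$. With anchor $a=(u,v)$ and duality mapping $J$, their algorithm reads
$$\begin{cases}w_n=\operatorname{prox}_{\gamma_nG}\big(J^{-1}[Jz_n-\gamma_nL^*J^{E_3}(Lz_n)]\big),\\ z_{n+1}=J^{-1}\big(\alpha_nJa+(1-\alpha_n)[\beta_nJw_n+(1-\beta_n)JTw_n]\big),\end{cases}\tag{1.2}$$
where the two components may use different weights $\beta_n$. Their Theorem 3.2 asserts strong convergence to the Bregman projection of $a$ onto $\Omega$. It assumes that all three spaces are $p$-uniformly convex and uniformly smooth, and that each $I-T_i$ is demiclosed at zero. For later work on related problems, see Nakajo (2025), Dey et al. (2026) and Uba (2026).

We ask what can be said quantitatively about $\{z_n\}$ without further hypotheses on the problem. There is no uniform rate of convergence (Example 5.1). Known rates for Halpern iterations concern the residual (Lieder 2021) or use extra assumptions such as error bounds (Barros et al. 2026). Kohlenbach (2011) obtained rates of metastability for the iteration of Halpern (1967) and Wittmann (1992). Pischke and Kohlenbach (2024) did so for Bregman versions, under quantitative assumptions on the mappings. Such rates locate one long interval on which the iterates are almost constant. A bound on the total number of $\varepsilon$-fluctuations is stronger information (Kohlenbach and Safarik 2014).

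Such bounds are known in the linear case, where Halpern iterates with weights $1/(n+1)$ are ergodic averages. Jones et al. (1996) proved
$$\sum_k\|z_{n_{k+1}}-z_{n_k}\|^p\le KR^p\qquad\text{for all } n_1<n_2<\cdots \tag{1.3}$$
with $p=2$ and $R=\|z_1\|$, for the averages of a linear contraction of a Hilbert space. Avigad and Rute (2015) proved (1.3) for a class of linear operators on $p$-uniformly convex spaces that includes the isometries.

For shrinking projection methods (Takahashi et al. 2008; Bauschke et al. 2012), (1.3) follows at once from the Pythagorean inequality. Each of their steps, however, is an exact projection onto an intersection of a growing number of half-spaces. We know of no earlier inequality of this form for nonlinear Halpern iterations.

Our results are the following.

1. Let $E_1,E_2$ be smooth and $p$-uniformly convex, let $T_1,T_2$ be closed, and let $\Omega\ne\emptyset$. A modification of (1.2), with stepsizes satisfying (3.3), converges strongly to the same limit. It satisfies (1.3) when $\alpha_n=1/(n+1)$ (Theorem 3.2). This covers every problem admitted by Taiwo et al.
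2. The modification stores the affine inequalities produced by earlier evaluations of $T$, but never projects onto their intersection. Some modification is necessary, since (1.2) violates (1.3) even on the real line (Example 5.3).
3. Algorithm (1.2) itself, with $\alpha_n=1/(n+1)$, satisfies (1.3) in two cases. The first is $T=I$ with stepsizes as above (Corollary 3.4). The second is that of nonexpansive mappings in Hilbert spaces, with suitable constant parameters and $z_1=a$ (Corollary 3.6). The latter follows from a nonlinear version of the inequality of Jones et al. (Theorem 3.5).
4. In $\ell_p$, the exponent $p$ is optimal among deterministic methods that access $T$ by evaluation and always converge to the nearest solution (Example 5.2).

## 2 Preliminaries

Let $p\ge2$ and $1/p+1/q=1$. Let $E$ be a smooth, $p$-uniformly convex Banach space. Then $E$ is reflexive, and the derivative $J=J^E$ of $\|\cdot\|^p/p$ is a bijection of $E$ onto $E^*$ with $\|Jz\|=\|z\|^{p-1}$. The Bregman distance is
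$$\Delta(z,w)=\tfrac1p\|z\|^p-\langle Jw,z\rangle+\tfrac1q\|w\|^p .$$
By Xu (1991), there is $\mu>0$ such that
$$\Delta(z,w)\ge\tfrac{\mu}{p}\|z-w\|^p\qquad(z,w\in E). \tag{2.1}$$
We give $X=E_1\times E_2$ the norm $(\|x\|^p+\|y\|^p)^{1/p}$. Then $J$ acts componentwise, and (2.1) holds on $X$ with the smaller of the two constants.

For a proper, convex, lower semicontinuous function $\Theta$, let $\operatorname{prox}_\Theta(z')$ be the minimizer $w$ of $\Theta+\Delta(\cdot,z')$. Since $Jz'-Jw\in\partial\Theta(w)$, we have
$$\Delta(z,w)\le\Delta(z,z')-\Delta(w,z')+\Theta(z)-\Theta(w)\qquad(z\in E). \tag{2.2}$$
The proximal mapping of the indicator function of a nonempty closed convex set $C$ is the Bregman projection $\Pi_C$.

If $t>0$ and $(1+t)Jz'=Ja+tJw$, then expanding the definition of $\Delta$ gives
$$\Delta(z,a)+t\Delta(z,w)=(1+t)\Delta(z,z')+\Delta(z',a)+t\Delta(z',w). \tag{2.3}$$

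**Definition 2.1** A mapping $T:E\to E$ is

1. *Bregman quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\Delta(z,Tw)\le\Delta(z,w)$ for all $z\in F(T)$ and $w\in E$;
2. *closed* if $z_n\to z$ and $z_n-Tz_n\to0$ in norm imply $Tz=z$.

The order of the arguments in (1) is the one used in the proofs of Taiwo et al. (2019). Property (2) is weaker than demiclosedness. Under (1), $F(T)$ is closed and convex, because it is the intersection over all $w$ of the sets $\{z:\Delta(z,Tw)\le\Delta(z,w)\}$.

**Lemma 2.2** (Xu 2002) *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

For a sequence $\zeta=\{\zeta_n\}$ in a normed space and $I\subset\mathbb N=\{1,2,\dots\}$, put
$$\mathcal V_p(\zeta;I)=\sup\Big\{\sum_{k<m}\|\zeta_{n_{k+1}}-\zeta_{n_k}\|^p:\ n_1<\dots<n_m\text{ in }I\Big\}.$$
The following splitting is standard in ergodic theory; see Jones et al. (1998).

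**Lemma 2.3** *With $\mathbb D=\{1,2,4,\dots\}$,*
$$\mathcal V_p(\zeta;\mathbb N)\le3^{p-1}\Big(\mathcal V_p(\zeta;\mathbb D)+\sum_{j\ge0}\mathcal V_p(\zeta;[2^j,2^{j+1}])\Big).$$

*Proof* Cut each interval $[n_k,n_{k+1}]$ at the first and last points of $\mathbb D$ that it contains, if there are any. This gives at most three pieces. Each piece either lies in one dyadic block or has both ends in $\mathbb D$, and no two pieces overlap. Now use the triangle inequality and the convexity of $t^p$. □

The next lemma controls the variation inside a block. Its first step is a discrete one-sided reverse Hölder inequality, of the kind going back to Gehring (1973). For one-sided weights, see Sawyer (1986).

**Lemma 2.4** *Let $H\ge1$ and $N\in\mathbb N$. Suppose that numbers $\omega_k>0$ and points $\zeta_k$ satisfy*
$$\sum_{k=n}^m\omega_k\le H(m-n+1)\omega_n,\qquad\|\zeta_m-\zeta_n\|^p\le(m-n)\omega_n$$
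*whenever $N\le n\le m\le4N$. Then*
$$\mathcal V_p(\zeta;[2N,4N])\le K(p,H)\sum_{k=N}^{4N}\omega_k .$$

*Proof* Put $W=N^{-1}\sum_{k=N}^{4N}\omega_k$. Choose $n_0\in[N,2N-1]$ with $\omega_{n_0}\le W$, and let $I=[n_0,4N]$.

For $s\ge W$, the set $I_s=\{k\in I:\omega_k>s\}$ omits $n_0$. Each maximal run $[n+1,m]$ of $I_s$ is therefore preceded by an index $n\in I$ with $\omega_n\le s$. The sum of $\omega_k$ over this run is at most $H(m-n+1)s\le2Hs(m-n)$. Hence
$$\sum_{k\in I_s}\omega_k\le2Hs\,|I_s|.$$
Let $\theta=1/(4H)$. Multiplying by $\theta s^{\theta-1}$ and integrating over $s\ge W$, we get
$$\sum_{k\in I_W}\omega_k(\omega_k^\theta-W^\theta)\le\tfrac12\sum_{k\in I_W}\omega_k^{1+\theta}.$$
Since $\omega_k^{1+\theta}\le W^\theta\omega_k$ for $k\in I\setminus I_W$, it follows that
$$\sum_{k\in I}\omega_k^{1+\theta}\le2W^\theta\sum_{k\in I}\omega_k\le2NW^{1+\theta}. \tag{2.4}$$

Now let $2N\le n<m\le4N$, and put
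$$\eta=\frac{\theta}{1+\theta},\qquad S_{n,m}=\Big(\sum_{k=n}^{m-1}\omega_k^{1+\theta}\Big)^{1-\eta}.$$
Let $l$ be the largest integer with $2^{l+1}-1\le m-n$. For $0\le i\le l$, let $k_i$ minimize $\omega_k$ over the $2^i$ indices in $[n+2^i-1,\,n+2^{i+1}-2]$. Put $k_{l+1}=m$. Then $k_0=n$, $k_{i+1}-k_i\le2^{i+2}$ and $\omega_{k_i}\le2^{-i(1-\eta)}S_{n,m}$. Therefore
$$\|\zeta_m-\zeta_n\|^p\le\Big(\sum_{i=0}^l\big(4\cdot2^{i\eta}S_{n,m}\big)^{1/p}\Big)^p\le K'(p,H)\,(m-n)^\eta S_{n,m}.$$
Sum this over non-overlapping intervals $[n,m]\subset[2N,4N]$. By Hölder's inequality and (2.4), the sum is at most $K'(2N)^\eta(2NW^{1+\theta})^{1-\eta}=2K'NW$. □

## 3 Main results

We make the following assumptions.

- **(A1)** $E_1,E_2$ are smooth and $p$-uniformly convex, $E_3$ is any Banach space, and $A,B$ are bounded and linear.
- **(A2)** $f,g$ are proper, convex and lower semicontinuous, $T_1,T_2$ are closed and Bregman quasi-nonexpansive, and $\Omega\ne\emptyset$.

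Then $T$ is closed and Bregman quasi-nonexpansive on $X$. Adding a constant to $G$ does not change its proximal mappings, so we assume $\min G=0$.

**The algorithm.** Choose $a,z_1\in X$ and $\{\alpha_n\}\subset(0,1)$. Given $z_n$, put $\ell_n=0$ if $Tz_n=z_n$, and otherwise put
$$\ell_n(z)=\frac{\Delta(z,Tz_n)-\Delta(z,z_n)}{\|Jz_n-JTz_n\|}.$$
This function is affine with gradient $(Jz_n-JTz_n)/\|Jz_n-JTz_n\|$. In both cases $\ell_n$ is $1$-Lipschitz and $\ell_n\le0$ on $F(T)$. Define
$$\rho_n(z)=\max\Big\{\|Lz\|,\ \max_{k\le n}\frac{\ell_k(z)}{k}\Big\},\qquad r_n=\rho_n(z_n). \tag{3.1}$$
Choose $s_n\in\partial\rho_n(z_n)$ as follows.

- If $r_n=0$, take $s_n=0$.
- If $r_n=\|Lz_n\|>0$, take $s_n=L^*e^*$, where $e^*$ is a norming functional of $Lz_n$.
- Otherwise take $s_n=\nabla\ell_k/k$ for a maximizing index $k$.

Then compute
$$\begin{cases}w_n=\operatorname{prox}_{\gamma_nG}\big(J^{-1}[Jz_n-\gamma_nr_n^{p-1}s_n]\big),\\ z_{n+1}=J^{-1}\big(\alpha_nJa+(1-\alpha_n)Jw_n\big).\end{cases}\tag{3.2}$$
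The proximal step splits into one for $f$ and one for $g$. We require, for some constants $\gamma_\pm$ and $0<\kappa<q^{p-1}$, that
$$0<\gamma_-\le\gamma_n\le\gamma_+,\qquad\gamma_n\|s_n\|^p\le\kappa\mu. \tag{3.3}$$

Let $\Lambda=\max\{1,\|L\|\}$. Each $\rho_n$ is convex and $\Lambda$-Lipschitz. Hence the rule
$$\gamma_n=\min\{1,\ \mu/\|s_n\|^p\}\qquad(\gamma_n=1\text{ if }s_n=0) \tag{3.4}$$
satisfies (3.3) with $\kappa=\gamma_+=1$ and $\gamma_-=\min\{1,\mu/\Lambda^p\}$. It uses no operator norm.

Below, *constants* depend only on $p,\mu,\kappa,\gamma_\pm$ and $\Lambda$, and $\lesssim$ denotes an inequality up to such a constant. We write
$$D=\Delta(\cdot,a),\qquad\varphi_n=G+\rho_n^p,\qquad\varphi=\sup_n\varphi_n .$$
The functions $\varphi_n$ increase with $n$. They and $\varphi$ are nonnegative, convex and lower semicontinuous, and they vanish on $\Omega$.

**Theorem 3.1** *Assume (A1), (A2) and (3.3). Let $\hat z\in\Omega$, and let $R>0$ bound the norms of $a$, $z_1$ and $\hat z$. Then $\|z_n\|\lesssim R$ and $\|w_n\|\lesssim R$. Moreover, there are positive constants $c_0$ and $c_1\le c_2$ such that, for all $z\in X$ and with $t_n=(1-\alpha_n)/\alpha_n$,*
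$$\Delta(z,w_n)\le\Delta(z,z_n)+c_2\varphi_n(z)-c_1\varphi_n(w_n), \tag{3.5}$$
$$(1+t_n)\Delta(z,z_{n+1})\le t_n\Delta(z,w_n)+D(z)-D(w_n)+c_0R^pt_n^{1-q}. \tag{3.6}$$

*Proof* Put $d_n=\|w_n-z_n\|$. The point $w_n$ equals $\operatorname{prox}_\Theta(z_n)$ for $\Theta=\gamma_n(G+r_n^{p-1}s_n)$. By (2.1), (2.2) and the subgradient inequality for $\rho_n$,
$$\Delta(z,w_n)-\Delta(z,z_n)\le\gamma_n\big[G(z)-G(w_n)\big]+\gamma_nr_n^{p-1}\big[\rho_n(z)-r_n+\|s_n\|d_n\big]-\tfrac\mu pd_n^p .$$
Since $\kappa^{q-1}<q$, we can fix $\nu\in(0,1)$ with $\sigma:=(\kappa/\nu)^{q-1}/q<1$. Young's inequality and (3.3) give
$$\gamma_nr_n^{p-1}\|s_n\|d_n\le\tfrac{\nu\mu}{p}d_n^p+\tfrac1q(\nu\mu)^{1-q}\gamma_n^q\|s_n\|^qr_n^p\le\tfrac{\nu\mu}{p}d_n^p+\sigma\gamma_nr_n^p .$$
We also have
$$r_n^{p-1}\rho_n(z)\le\tfrac{1-\sigma}{2}r_n^p+\big(\tfrac2{1-\sigma}\big)^{p-1}\rho_n(z)^p .$$
Thus, for a constant $c_2$,
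$$\Delta(z,w_n)-\Delta(z,z_n)\le c_2\varphi_n(z)-\gamma_-G(w_n)-\tfrac{(1-\sigma)\gamma_-}{2}r_n^p-\tfrac{(1-\nu)\mu}{p}d_n^p .$$
Since $\rho_n(w_n)^p\le2^{p-1}(r_n^p+\Lambda^pd_n^p)$, this proves (3.5).

Taking $z=\hat z$ gives $\Delta(\hat z,w_n)\le\Delta(\hat z,z_n)$. By (2.3),
$$\Delta(\hat z,z_{n+1})\le\alpha_nD(\hat z)+(1-\alpha_n)\Delta(\hat z,z_n).$$
Both $D(\hat z)$ and $\Delta(\hat z,z_1)$ are at most $2R^p$. By induction, $\Delta(\hat z,w_n)\le\Delta(\hat z,z_n)\le2R^p$, and (2.1) gives the bounds on the norms.

Finally, the convexity of $D$, (2.1) and Young's inequality yield
$$\begin{aligned}D(z_{n+1})+t_n\Delta(z_{n+1},w_n)&\ge D(w_n)-\|Jw_n-Ja\|\,\|z_{n+1}-w_n\|+\tfrac{t_n\mu}{p}\|z_{n+1}-w_n\|^p\\&\ge D(w_n)-\tfrac1q(t_n\mu)^{1-q}\|Jw_n-Ja\|^q .\end{aligned}$$
As $\|Jw_n-Ja\|^q\lesssim R^p$, inequality (3.6) follows from (2.3). □

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, the following hold.*

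*(a) If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $z_n\to\Pi_\Omega a$ strongly.*

*(b) If $\alpha_n=1/(n+1)$, then in addition*
$$\sum_k\|z_{n_{k+1}}-z_{n_k}\|^p\le KR^p\qquad\text{for all }n_1<n_2<\cdots,$$
*where $K$ depends only on $p,\mu,\kappa,\gamma_\pm$ and $\Lambda$. For the rule (3.4), it depends only on $p$, $\mu$ and $\Lambda$.*

In (a), stored half-spaces replace demiclosedness, as in Bauschke et al. (2012). In (b), the summation in Step 1 is of the kind used for dual averaging (Nesterov 2009). Testing against an earlier iterate, as in Step 3, is a device used by Shamir and Zhang (2013).

*Proof of (a)* The set $Z=\{\varphi=0\}$ is closed and convex, and it contains $\Omega$. Let $z^*=\Pi_Za$. By (3.5) and (3.6),
$$\Delta(z^*,z_{n+1})\le(1-\alpha_n)\Delta(z^*,z_n)+\alpha_n\delta_n,$$
where
$$\delta_n=D(z^*)-D(w_n)-c_1t_n\varphi_n(w_n)+c_0R^pt_n^{1-q}.$$

Suppose that $\limsup\delta_n>0$. Since $t_n\to\infty$, there are $\eta>0$ and a subsequence along which $w_n\rightharpoonup w$ and
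$$D(w_n)+c_1t_n\varphi_n(w_n)\le D(z^*)-\eta .$$
Along this subsequence, $\varphi_n(w_n)\to0$. Weak lower semicontinuity and the monotonicity of $\{\varphi_n\}$ give $\varphi_k(w)=0$ for every $k$. So $w\in Z$ and $D(w)\le D(z^*)-\eta$, contrary to the definition of $z^*$. Hence $z_n\to z^*$, by Lemma 2.2 and (2.1).

Since $\ell_n(z^*)\le0$, we have
$$\Delta(z_n,Tz_n)=\ell_n(z_n)\|Jz_n-JTz_n\|\le\|z_n-z^*\|\,\|Jz_n-JTz_n\| .$$
The sequence $\{Tz_n\}$ is bounded, because $\Delta(\hat z,Tz_n)\le\Delta(\hat z,z_n)$. Therefore $z_n-Tz_n\to0$, and closedness gives $Tz^*=z^*$. Also $G(z^*)=0$ and $Lz^*=0$. Thus $z^*\in\Omega\subset Z$, and so $z^*=\Pi_\Omega a$. □

*Proof of (b)* Now $t_n=n$.

**Step 1: reduction to the single function $\varphi$.** For $k>n$ we have $\ell_k(w_n)/k\le\|w_n-\hat z\|/n$. Since $p\ge q$, this gives
$$n\big(\varphi(w_n)-\varphi_n(w_n)\big)\lesssim R^pn^{1-p}\le R^pn^{1-q}.$$
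Put $\varepsilon_n=c_3R^pn^{1-q}$, with a sufficiently large constant $c_3\ge c_0$, and
$$e_n=D(w_n)+c_1n\varphi(w_n)-\varepsilon_n .$$
Then (3.5) and (3.6) give, for all $z\in X$,
$$(n+1)\Delta(z,z_{n+1})-n\Delta(z,z_n)\le D(z)+c_2n\varphi(z)-e_n . \tag{3.7}$$
Taking $z=w_n$ in (3.6) also gives
$$(n+1)\Delta(w_n,z_{n+1})\le\varepsilon_n. \tag{3.8}$$

For $t>0$, let $z^t$ minimize $D+t\varphi$, and let $V(t)$ be the minimum value. The function $V$ is nondecreasing, and $0\le V\le D(\hat z)\le2R^p$. In particular $\|z^t\|\lesssim R$. For $n\ge1$, put $\lambda_n=V(c_1n/2)-\varepsilon_n$. This sequence is nondecreasing, and
$$e_n\ge\lambda_n+\tfrac12c_1n\,\varphi(w_n). \tag{3.9}$$
Put $e_0=\lambda_0=-c_4R^p$, with a constant $c_4$ so large that $\lambda_0\le\lambda_1$ and $\Delta(z^t,z_1)\le c_4R^p$ for all $t$. Summing (3.7) with $z=z^t$, we obtain
$$n\Delta(z^t,z_n)+\sum_{k=0}^{n-1}e_k\le nV(t)\qquad\text{whenever }t\ge c_2(n-1). \tag{3.10}$$

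The means $\bar\lambda_n=n^{-1}\sum_{k=0}^{n-1}\lambda_k$ are nondecreasing and satisfy $-c_4R^p\le\bar\lambda_n\le\lambda_n\le2R^p$. For $N=2^j$, define
$$b_j=V(4c_2N)-\bar\lambda_N=\big[V(4c_2N)-V(c_1N/2)\big]+\varepsilon_N+\big[\lambda_N-\bar\lambda_N\big].$$
All three terms are nonnegative. Summed over $j$, the first contributes at most $2R^p\lceil\log_2(8c_2/c_1)\rceil$, and the second forms a geometric series. The third is at most $2(\bar\lambda_{2N}-\bar\lambda_N)$, which telescopes. Hence
$$\sum_{j\ge0}b_j\lesssim R^p. \tag{3.11}$$

In the remaining steps we write $\zeta_n=z_{n+1}$.

**Step 2: variation along powers of two.** Let $i<j$ and $t=4c_22^j$. By (3.9) and (3.10), both $\Delta(z^t,\zeta_{2^i})$ and $\Delta(z^t,\zeta_{2^j})$ are at most $V(t)-\bar\lambda_{2^i}$. So (2.1) gives
$$\|\zeta_{2^j}-\zeta_{2^i}\|^p\lesssim b_j+\bar\lambda_{2^j}-\bar\lambda_{2^i}.$$
Summing along any increasing sequence of exponents and using (3.11), we get
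$$\mathcal V_p(\zeta;\mathbb D)\lesssim R^p. \tag{3.12}$$

**Step 3: variation inside a block.** Fix $N=2^j$. For $N\le k\le4N$, put $\omega_k=e_k-\lambda_N+\varepsilon_N$. By (3.9),
$$\omega_k\ge\varepsilon_N+\tfrac12c_1N\varphi(w_k)>0. \tag{3.13}$$
Apply (3.10) with $n=4N+1$ and $t=4c_2N$. Since $\sum_{k<N}e_k\ge N\bar\lambda_N$, $\lambda_N\ge\bar\lambda_N$ and $\varepsilon_N\le b_j$, we find
$$\sum_{k=N}^{4N}\omega_k\le(4N+1)b_j+(3N+1)\varepsilon_N\le9Nb_j. \tag{3.14}$$

Let $N\le n\le m\le4N$ and $H=2+8c_2/c_1$. We have $D(w_n)\le e_n+\varepsilon_N$. So for $n<k\le m$, (3.13) gives
$$D(w_n)+c_2k\varphi(w_n)-e_k\le\omega_n-\omega_k+\varepsilon_N+4c_2N\varphi(w_n)\le H\omega_n-\omega_k .$$
Sum (3.7) with $z=w_n$ over the indices $n+1,\dots,m$. Using (3.8) and $\varepsilon_n\le\omega_n$, we obtain
$$(m+1)\Delta(w_n,\zeta_m)+\sum_{k=n}^m\omega_k\le H(m-n+1)\omega_n. \tag{3.15}$$
For $m>n$, it follows from (2.1), (3.8) and (3.15) that
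$$\|\zeta_m-\zeta_n\|^p\lesssim\Delta(w_n,\zeta_m)+\Delta(w_n,\zeta_n)\lesssim(m-n)\,\omega_n/N .$$
Thus Lemma 2.4 applies to a constant multiple of the weights $\omega_k/N$. Together with (3.14), it gives
$$\mathcal V_p(\zeta;[2^{j+1},2^{j+2}])\lesssim b_j. \tag{3.16}$$

**Step 4: conclusion.** The block $[1,2]$ contributes $\lesssim R^p$, by Theorem 3.1. Lemma 2.3, (3.11), (3.12) and (3.16) now give $\mathcal V_p(\zeta;\mathbb N)\lesssim R^p$. Including $z_1$ adds at most one increment, whose $p$-th power is $\lesssim R^p$. □

We record two consequences.

**Corollary 3.3** *In the setting of Theorem 3.2(b), let $\varepsilon>0$ and $M=\lfloor K(R/\varepsilon)^p\rfloor$.*

*(i) There are at most $M$ non-overlapping intervals $[n,m]$ with $\|z_m-z_n\|\ge\varepsilon$.*

*(ii) Let $\Phi:\mathbb N\to\mathbb N$ satisfy $\Phi(n)>n$, and let $\Phi^{(k)}$ be its $k$-th iterate. There is $n\le\Phi^{(M)}(1)$ such that $\|z_i-z_j\|<\varepsilon$ for all $i,j\in[n,\Phi(n)]$.*

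*Proof* Part (i) is immediate from the theorem. For (ii), apply (i) to the $M+1$ intervals $[\Phi^{(k)}(1),\Phi^{(k+1)}(1)]$, $0\le k\le M$. □

If $T=I$, then every $\ell_n$ vanishes and nothing is stored. In that case $r_n^{p-1}s_n=L^*J^{E_3}(Lz_n)$, with any selection of $J^{E_3}$ if $E_3$ is not smooth. So (3.2) is exactly (1.2), and we obtain the following.

**Corollary 3.4** *Assume (A1) and (A2) with $T_1,T_2$ the identities. Then algorithm (1.2), with $\alpha_n=1/(n+1)$ and stepsizes satisfying (3.3), obeys both conclusions of Theorem 3.2.*

Here the second condition in (3.3) is the stepsize rule of Taiwo et al., with both smoothness constants equal to $\mu^{1-q}$ and a margin at the upper endpoint. The bounds $\gamma_\pm$ are additional.

In Hilbert spaces, nonexpansive mappings also need no storage. This rests on a separate argument. It extends to arbitrary pairs of iterates the comparison of consecutive iterates used by Lieder (2021).

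**Theorem 3.5** *Let $C$ be a closed convex subset of a Hilbert space, and let $S:C\to C$ be nonexpansive with $F(S)\ne\emptyset$. Let $z_1=a\in C$ and $z_{n+1}=\frac1{n+1}a+\frac n{n+1}Sz_n$. Then*
$$\sum_k\|z_{n_{k+1}}-z_{n_k}\|^2\le384\,\operatorname{dist}(a,F(S))^2\qquad\text{for all }n_1<n_2<\cdots.$$

*Proof* Translate so that $a=0$. Then $Sz_n=\frac{n+1}{n}z_{n+1}$. Let $z^*$ be the fixed point nearest to $0$, and put
$$d=\|z^*\|,\qquad U_n=\tfrac{n+1}{n}\|z_{n+1}\|^2,\qquad P_n=\sum_{k=1}^{n-1}U_k .$$
We use the identity
$$\|sx-ty\|^2=st\|x-y\|^2+(s-t)\big(s\|x\|^2-t\|y\|^2\big).$$
Applied to $\|Sz_n-z^*\|^2\le\|z_n-z^*\|^2$, it gives
$$(n+1)\|z_{n+1}-z^*\|^2+U_n\le n\|z_n-z^*\|^2+d^2 .$$
Summation shows that $P_n\le nd^2$. Applied to $\|Sz_m-Sz_n\|^2\le\|z_m-z_n\|^2$, the identity gives
$$(m+1)(n+1)\|z_{m+1}-z_{n+1}\|^2\le mn\|z_m-z_n\|^2+(m-n)(U_m-U_n).$$
Fix $h=m-n\ge1$ and sum over $n$, starting from $(h+1)\|z_{h+1}-z_1\|^2=hU_h$. The result is
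$$\|z_{n+h}-z_n\|^2\le\frac{h}{n(n+h)}\big(P_{n+h}-P_n-P_h\big)\qquad(n,h\ge1). \tag{3.17}$$
In particular, $P$ is superadditive. Hence $\pi_i=2^{-i}P_{2^i}$ is nondecreasing, with values in $[0,d^2]$.

Put $\tau_i=\sum_{l<i}2^{l-i}(\pi_i-\pi_l)$. Since $\sum_i(\pi_{i+s}-\pi_i)\le sd^2$, we have $\sum_i\tau_i\le2d^2$. The binary expansion of $h$ and superadditivity give
$$P_h\ge h\pi_i-2^i\tau_i\qquad(h\ge1,\ i\ge0). \tag{3.18}$$

Let $N=2^j$ and $0\le i\le j$. Consider non-overlapping intervals $[n,n+h]\subset[N,2N]$ with $2^i\le h<2^{i+1}$. Together with the gaps they leave, they partition $[N,2N]$ into at most $3\cdot2^{j-i}$ intervals. The quantity $P_{n+h}-P_n-P_h$ is nonnegative on each of these. By (3.18), its sum over the whole partition is at most
$$P_{2N}-P_N-N\pi_i+3N\tau_i\le N\big(2(\pi_{j+1}-\pi_i)+3\tau_i\big).$$
Write $v_j=\mathcal V_2(z;[2^j,2^{j+1}])$. Grouping intervals by length and using (3.17), we obtain
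$$\sum_jv_j\le\sum_{0\le i\le j}2^{i+1-j}\big(2(\pi_{j+1}-\pi_i)+3\tau_i\big)\le d^2\sum_{s\ge0}2^{1-s}\big(2(s+1)+6\big)=40d^2 .$$

Next let $i<j$ and $n=2^i$. For $m>n$, (3.17) gives
$$\|z_m-z_n\|^2\le(P_m-P_{m-n})/n-\pi_i .$$
Average the right side over the multiples $m$ of $n$ in $(2^j,2^{j+1}]$. The average is $2\pi_{j+1}-\pi_j-\pi_i\le2(\pi_{j+1}-\pi_i)$. Passing through an index $m$ at which the right side does not exceed its average, we get
$$\|z_{2^j}-z_{2^i}\|^2\le4(\pi_{j+1}-\pi_i)+2v_j .$$
Consequently $\mathcal V_2(z;\mathbb D)\le8d^2+80d^2$. Lemma 2.3 gives the bound $3(88+40)d^2=384d^2$. □

**Corollary 3.6** *Consider (1.1) in Hilbert spaces, with $p=2$, $T_1,T_2$ nonexpansive and $\Omega\ne\emptyset$. In (1.2), take $z_1=a$, $\alpha_n=1/(n+1)$, constant weights $\beta_n$ in $(0,1)$, and a constant stepsize $\gamma>0$ with $\gamma\|L\|^2<2$. Then $z_n\to\Pi_\Omega a$ and*
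$$\mathcal V_2(z;\mathbb N)\le384\operatorname{dist}(a,\Omega)^2 .$$

*Proof* The scheme is the iteration of Theorem 3.5 for a composition $S$ of three averaged mappings. Their fixed point sets are $\ker L$, $\operatorname{Argmin}G$ and $F(T)$. These sets intersect, so $F(S)$ equals their intersection $\Omega$ (Bauschke and Combettes 2011). Theorem 3.5 gives the bound. By Wittmann (1992), the iteration converges to the fixed point nearest to $a$. □

## 4 Applications

Throughout this section we assume (A1), with $f,g$ as in (A2).

### 4.1 Constrained split equality convex minimization

Let $T_1=\operatorname{prox}_{\tilde f}$ and $T_2=\operatorname{prox}_{\tilde g}$, where $\tilde f,\tilde g$ are proper, convex and lower semicontinuous. This includes Bregman projections. Assume $\Omega\ne\emptyset$.

We duplicate the variables, following Pierra (1984). On $E_1^2$ and $E_2^2$, take the functions $f(x)+\tilde f(x')$ and $g(y)+\tilde g(y')$, and the anchors $(u,u)$ and $(v,v)$. Define operators into $E_3\times E_1\times E_2$ by
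$$\tilde A(x,x')=(Ax,\,x-x',\,0),\qquad\tilde B(y,y')=(By,\,0,\,y-y').$$
With the identities as mappings, the new problem has solution set $\{((x,x),(y,y)):(x,y)\in\Omega\}$. On this set, the Bregman distance to the new anchor is $2\Delta((x,y),a)$.

Corollary 3.4 therefore gives an iteration that stores no affine functions. Its components $(x_n,y_n)$ converge to $\Pi_\Omega a$ and satisfy (1.3).

### 4.2 Zeros of maximal monotone operators

Let $M_i:E_i\to2^{E_i^*}$ be maximal monotone. Suppose that the problem
$$x\in M_1^{-1}0\cap\operatorname{Argmin}f,\qquad y\in M_2^{-1}0\cap\operatorname{Argmin}g,\qquad Ax=By$$
has a solution. The resolvent $T_i=(J+M_i)^{-1}J$ is single-valued, everywhere defined and Bregman quasi-nonexpansive, with $F(T_i)=M_i^{-1}0$ (Bauschke et al. 2003).

It is also closed. If $x_n\to x$ and $T_ix_n\to x$, then $Jx_n-JT_ix_n\in M_i(T_ix_n)$ tends weakly to $0$, because $J$ is norm-to-weak continuous. Maximality gives $0\in M_ix$. Hence Theorem 3.2 and Corollary 3.3 apply to this problem.

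## 5 Examples

The following examples show in what sense the results are sharp. In each of them $E_2=\mathbb R$, $B=0$, $f=g=0$ and $T_2=I$, and we follow only the first component.

**Example 5.1** (No uniform rate) Let $E_1=E_3=\mathbb R$, $p=2$, $\mu=1$ and $T_1=I$. Let $Ax=\sqrt\tau\,x$ with $0<\tau<1$. Take $x_1=u=1$ and $\alpha_n=1/(n+1)$. Rule (3.4) gives $\gamma_n=1$, so
$$x_n=\frac1n\sum_{k<n}(1-\tau)^k\ge1-n\tau .$$
The limit is $0$, but for small $\tau$ the iterates stay near $1$ for as long as we wish. The quantities $K$ and $R$ do not depend on $\tau$. Thus Theorem 3.2(b) cannot be replaced by a rate of convergence in terms of the same quantities.

**Example 5.2** (The exponent is optimal) Let $E_1=\ell_p$, with coordinates $x(0),x(1),\dots$, and let $u=0$. Consider a deterministic method that, at step $n$, evaluates $T_1$ at finitely many adaptively chosen points and outputs $x_n$. Suppose that $x_n\to\Pi_{F(T_1)}0$ for every Bregman quasi-nonexpansive $T_1$ with $I-T_1$ demiclosed at zero. We construct such a $T_1$ for which
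$$\mathcal V_r(x;\mathbb N)=\infty\qquad\text{for every }r<p.$$
The construction is a resisting oracle in the sense of Nemirovsky and Yudin (1983).

Put $b_i=(i\log^2(i+1))^{-1/p}$ for $i\ge1$. This decreasing sequence lies in $\ell_p$ but in no $\ell_r$ with $r<p$. Given $c\in[0,1]$ and a nonincreasing null sequence $\eta_i\ge0$, define $T_1x$ as follows.

- If $x(0)\ne c$, move $x(0)$ towards $c$ by the largest number $2^k$, $k\in\mathbb Z$, not exceeding $|x(0)-c|$.
- For each $i\ge1$ with $|x(0)-c|<\eta_i$, replace $x(i)$ by $\max\{x(i),b_i\}$.

Both rules refer to the original value $x(0)$, and the other coordinates are unchanged. Then
$$F(T_1)=\{x:\ x(0)=c,\ \ x(i)\ge b_i\text{ whenever }\eta_i>0\}.$$
Each coordinate of $T_1x$ lies between the corresponding coordinates of $x$ and of any fixed point. Since $\Delta$ is a sum over coordinates, $T_1$ is Bregman quasi-nonexpansive. If $x^k\rightharpoonup x$ and $x^k-T_1x^k\to0$, then $x^k(0)\to c$. Hence $x(i)\ge b_i$ whenever $\eta_i>0$, and so $I-T_1$ is demiclosed at zero.

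When $x(0)\ne c$, the value $T_1x$ belongs to a countable set depending only on $x$. The method can reach only countably many queries through answers from these sets. Fix $c$ different from the zeroth coordinate of all these queries. By induction, every query then has $x(0)\ne c$, whatever $\{\eta_i\}$ is.

Let $\eta_1=1$ and $n_0=0$. Given $\eta_1,\dots,\eta_k>0$, run the method with $\eta_i=0$ for $i>k$. Its outputs converge to $o_k=(c,b_1,\dots,b_k,0,\dots)$. Choose $n_k>n_{k-1}$ with $\|x_{n_k}-o_k\|\le b_{k+1}/4$. Then choose $\eta_{k+1}\in(0,\eta_k/2]$ smaller than $|x(0)-c|$ for every query $x$ made up to step $n_k$.

The mapping defined by the whole sequence $\{\eta_i\}$ reproduces the $k$-th run up to step $n_k$. For this mapping, therefore,
$$\|x_{n_{k+1}}-x_{n_k}\|\ge b_{k+1}/2\qquad\text{for all }k,$$
which proves the claim.

**Example 5.3** (The unmodified algorithm has no such bound) Let $E_1=\mathbb R$, $p=2$, $A=0$ and $u=x_1=0$. With $\alpha_n=1/(n+1)$ and $\beta_n=1/2$, algorithm (1.2) becomes
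$$x_{n+1}=\frac n{n+1}\cdot\frac{x_n+T_1x_n}{2}.$$
We prescribe the values $T_1x_n\in(x_n,1]$ one at a time. At each step we avoid the finitely many values for which $x_{n+1}$ would repeat an earlier iterate. All iterates lie in $[0,1)$.

If we keep choosing $T_1x_n\ge9/10$, the iterates eventually exceed $3/4$. If we keep choosing $T_1x_n\le x_n+2^{-n}$, then $(n+1)x_{n+1}\le nx_n+n2^{-n}$, so they eventually fall below $1/4$. Alternate between these two regimes $M$ times.

Now put $T_1(1)=1$ and interpolate linearly between the finitely many prescribed values. Extend $T_1$ by constants to $(-\infty,0]$ and $[1,\infty)$. Then $x<T_1x\le1$ for $x<1$, and $T_1x=1$ for $x\ge1$. So $T_1$ is Lipschitz and quasi-nonexpansive, with $F(T_1)=\{1\}$.

The iterates make at least $M$ jumps of size $1/2$, while $R=1$ and $M$ is arbitrary. Hence, on the class of quasi-nonexpansive mappings, algorithm (1.2) satisfies no uniform inequality of the form (1.3), with any exponent.

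## References

Avigad J, Rute J (2015) Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. Ergodic Theory Dynam Systems 35:1009–1027

Barros P, Guigues V, Behling R, Santos LR (2026) New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451

Bauschke HH, Borwein JM, Combettes PL (2003) Bregman monotone optimization algorithms. SIAM J Control Optim 42:596–636

Bauschke HH, Chen J, Wang X (2012) A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639

Bauschke HH, Combettes PL (2011) Convex analysis and monotone operator theory in Hilbert spaces. Springer, New York

Byrne C (2002) Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl 18:441–453

Censor Y, Elfving T (1994) A multiprojection algorithm using Bregman projections in a product space. Numer Algorithms 8:221–239

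Dey S, Gibali A, Reich S (2026) A unified Bregman projection framework for solving multi-split multiple-set implicit convex feasibility problems. arXiv:2611.28431

Gehring FW (1973) The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. Acta Math 130:265–277

Halpern B (1967) Fixed points of nonexpanding maps. Bull Amer Math Soc 73:957–961

Jones RL, Kaufman R, Rosenblatt JM, Wierdl M (1998) Oscillation in ergodic theory. Ergodic Theory Dynam Systems 18:889–935

Jones RL, Ostrovskii IV, Rosenblatt JM (1996) Square functions in ergodic theory. Ergodic Theory Dynam Systems 16:267–305

Kohlenbach U (2011) On quantitative versions of theorems due to F.E. Browder and R. Wittmann. Adv Math 226:2764–2795

Kohlenbach U, Safarik P (2014) Fluctuations, effective learnability and metastability in analysis. Ann Pure Appl Logic 165:266–304

Lieder F (2021) On the convergence rate of the Halpern-iteration. Optim Lett 15:405–418

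Moudafi A, Al-Shemas E (2013) Simultaneous iterative methods for split equality problem. Trans Math Program Appl 1(2):1–11

Nakajo K (2025) On strong convergence for the split common null point problem in two Banach spaces. J Convex Anal 32:1023–1044

Nemirovsky AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Nesterov Y (2009) Primal-dual subgradient methods for convex problems. Math Program 120:221–259

Pierra G (1984) Decomposition through formalization in a product space. Math Program 28:96–115

Pischke N, Kohlenbach U (2024) Effective rates for iterations involving Bregman strongly nonexpansive operators. Set-Valued Var Anal 32

Sawyer E (1986) Weighted inequalities for the one-sided Hardy–Littlewood maximal functions. Trans Amer Math Soc 297:53–61

Schöpfer F, Schuster T, Louis AK (2008) An iterative regularization method for the solution of the split feasibility problem in Banach spaces. Inverse Probl 24:055008

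Shamir O, Zhang T (2013) Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: Proceedings of the 30th International Conference on Machine Learning, pp 71–79

Taiwo A, Jolaoso LO, Mewomo OT (2019) A modified Halpern algorithm for approximating a common solution of split equality convex minimization problem and fixed point problem in uniformly convex Banach spaces. Comput Appl Math 38:77

Takahashi W, Takeuchi Y, Kubota R (2008) Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J Math Anal Appl 341:276–286

Uba MO (2026) Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints. arXiv:2608.04427

Wittmann R (1992) Approximation of fixed points of nonexpansive mappings. Arch Math 58:486–491

Xu HK (1991) Inequalities in Banach spaces with applications. Nonlinear Anal 16:1127–1138

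Xu HK (2002) Another control condition in an iterative method for nonexpansive mappings. Bull Austral Math Soc 65:109–113

Zhao J (2015) Solving split equality fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operators norms. Optimization 64:2619–2630
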